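# Optimal Tail Index of the Quadratic Cost for Markov Jump Linear Systems with Long Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input delay $d$ of a Markov jump linear system is too long, every controller has infinite expected quadratic cost. We ask how light the tail of the cost can still be made, and study the supremum $\kappa_d$ of the moment orders of the cost that can be made finite. The transition probabilities are assumed positive and the weights positive definite. We first show that whether $\kappa_d>0$ does not depend on $d$. We then prove a trichotomy for fully actuated systems whose state matrices are invertible, have algebraic entries, and have no irreducible block with zero Lyapunov exponent. The index stays bounded away from zero if the unstable blocks do not depend on the mode. Otherwise it decays polynomially if each of them generates a virtually abelian group, and exponentially if one does not. For commuting matrices the polynomial rate is exactly $d^{-1-r/2}$, where $r$ is the multiplicative rank of a set of eigenvalue ratios. The upper bounds hold for arbitrary input matrices and all causal controllers.

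**Keywords:** Markov jump linear system, input delay, moment stabilization, tail index, anti-concentration.

## 1 Introduction

In a Markov jump linear system (MJLS) with input delay, each input is chosen before the modes that will act on it are known. The state therefore cannot be predicted exactly, and a long delay may make stabilization impossible.

The mean square theory of this effect is well developed. Zhang, Li, Xu and Fu [2] gave a Riccati criterion for systems with multiplicative noise and input delay. Han, Li and Zhang [1] studied the infinite horizon problem for the delayed MJLS through coupled algebraic Riccati equations, and Markovian packet losses were treated in [3]. Limits that delay imposes on mean square stabilization appear in [4] and [5]. The best mean square decay rate without delay is studied in [6]. None of these results describes the cost once its mean is infinite for every controller.

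Moments of small order have mostly been studied without delay. They are related to almost sure stability in [7], and Kesten's theorem [8] gives power tails for uncontrolled random recursions. The closest control result is that of Ranade and Sahai [9]. They computed the threshold for each moment of a scalar, delay-free system with an i.i.d. input gain, and observed that a controller can profit from betting on an atom of the gain. Our controllers use that idea. On the probabilistic side, Becker and Breuillard [10] proved uniform exponential bounds for the atoms of random matrix products that do not concentrate on cosets of virtually solvable groups. Their setting has no feedback.

To our knowledge, the dependence of the best attainable tail on the delay has not been considered. Two questions arise:

1. Can some moment of the cost be kept finite at every delay?
2. How fast must the order of that moment decrease?

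Theorem 1 answers the first question for positive transition probabilities and positive definite weights. Theorems 2 and 3, the main results, address the second when the state matrices are also invertible with algebraic entries. They give upper bounds for all input matrices. They also give corresponding lower bounds for fully actuated and scalar systems without zero Lyapunov exponents. The answer depends on arithmetic. For the system $x(k+1)=a_{\theta(k)}x(k)+u(k-d)$, the best order is comparable to $d^{-3/2}$ for the gains $(2,4,8)$ and to $d^{-2}$ for the gains $(2,4,9)$.

The difficulty lies in the upper bounds. A controller may have $d$ bets pending at once, may use later inputs to undo earlier ones, and gains from approximate cancellation as well as exact cancellation. For the sharp exponent we develop a version of the evolving set method of Morris and Peres [12] for unions of small discs. It uses König's matching theorem and a counting argument in the style of Coulhon and Saloff-Coste [13]. For the exponential bound we use a spectral gap theorem of Bekka and Francini [11], and we compare an affine walk with its linear part, as is done in another setting in [14].

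Section 2 states the problem and the known facts that we use. Section 3 contains the results, Section 4 examples, and Section 5 the conclusion. The proofs are in the appendices.

*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the system, but not on the delay or the controller. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $d$. For a word $w=i_1\cdots i_t$ of modes, $A_w=A_{i_t}\cdots A_{i_1}$ and $|w|=t$. We put $\Phi_t=A_{\theta(t)}\cdots A_{\theta(1)}$. Probability and expectation given $\theta(0)=i$ are $\mathrm P_i$ and $\mathrm E_i$.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

As in [1], the system is

$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k-d),\qquad x(k)\in\mathbb R^n,\quad d\ge1. \tag{1}$$

Here $\theta$ is a Markov chain on $\{1,\dots,L\}$ with transition probabilities $\lambda_{ij}$. The initial data $\theta(0),x(0),u(-d),\dots,u(-1)$ are deterministic. Let $\mathcal G_k=\sigma(\theta(0),\dots,\theta(k))$. A controller is *admissible* if $u(k)$ is $\mathcal G_k$-measurable. This includes every nonlinear, time-varying feedback of past and present states and modes. The random cost is

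$$\mathcal J=\sum_{k=0}^\infty\big[x(k)'Qx(k)+u(k)'Ru(k)\big].$$

Its expectation is the performance index of [1].

**Definition 1.** The *optimal tail index* $\kappa_d$ is the supremum of the numbers $\kappa>0$ such that, for all initial data, some admissible controller gives $\mathrm E\,\mathcal J^\kappa<\infty$. We set $\kappa_d=0$ if there is no such number.

Equivalently, $\kappa_d$ is the supremum of the $\kappa$ for which $\mathrm P(\mathcal J>t)=O(t^{-\kappa})$ can be achieved. If $\kappa_d<1$, the optimal cost in [1] is infinite for some initial data.

**Assumption 1.** $Q>0$, $R>0$ and $\lambda:=\min_{i,j}\lambda_{ij}>0$.

**Assumption 2.** The matrices $A_i$ are invertible and their entries are algebraic numbers, for instance rationals.

Assumption 1 is in force throughout, and $(\pi_i)$ denotes the stationary distribution. Assumption 2 is used only where stated. The $B_i$ are arbitrary real matrices.

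A subspace is *invariant* if every $A_i$ preserves it, and *minimal* if it is minimal among the nonzero invariant subspaces. A *quotient* is a space $\mathbb R^n/U$ with $U$ invariant. The image of the state in a quotient again obeys (1), and we keep the same letters for the induced matrices.

In a suitable real basis the $A_i$ are block upper triangular, and each family of diagonal blocks $(A_1^{(\nu)},\dots,A_L^{(\nu)})$ is irreducible. By the Jordan–Hölder theorem these *irreducible blocks* are unique up to order and similarity. The *exponent* of a block is the almost sure limit

$$\gamma_\nu=\lim_{t\to\infty}t^{-1}\log\|\Phi_t^{(\nu)}\|.$$

Exponents of invariant subspaces and quotients are defined in the same way.

**Definition 2.** A block is *constant* if $A_i^{(\nu)}$ does not depend on $i$. An invertible block is *virtually abelian* if the group generated by the $A_i^{(\nu)}$ has an abelian subgroup of finite index. System (1) is *fully actuated* if all $B_i$ equal one matrix $B$ of rank $n$.

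**Problem 1.** Decide when $\kappa_d>0$, and find the order of $\kappa_d$ as $d\to\infty$.

### 2.2 Preliminaries

We use four known facts.

**(F1)** [16, Lemma 3.4] If the products of a bounded stationary ergodic sequence of matrices tend to zero almost surely, then the top Lyapunov exponent is negative.

**(F2)** [17] Let $Y_1,Y_2,\dots$ be i.i.d. invertible matrices with $\log\|Y_1^{\pm1}\|$ integrable. There are deterministic subspaces $V_0\supsetneq\dots\supsetneq V_{h+1}=0$, with $V_0$ the whole space and each almost surely preserved by $Y_1$, and numbers $\beta_0>\dots>\beta_h$, such that $t^{-1}\log|Y_t\cdots Y_1v|\to\beta_j$ almost surely for each $v\in V_j\setminus V_{j+1}$.

**(F3)** [11] Let $G$ be a finitely generated group of automorphisms of a finite-dimensional $\mathbb Q$-vector space $E$. If $\ell^2(E\setminus\{0\})$ has almost invariant vectors, then $G$ acts as a virtually abelian group on some nonzero invariant $\mathbb Q$-subspace. This is the main theorem of [11] for the solenoid dual to $E$. Recall that, for an action on a countable set, $\ell^2$ has almost invariant vectors if and only if the set carries an invariant mean.

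**(F4)** [18, Chapter 3] Fix finitely many algebraic numbers. If an integer polynomial has degree at most $t\ge1$ and the absolute values of its coefficients sum to at most $e^t$, then its value at these numbers is zero or has modulus at least $e^{-Ct}$ (Liouville). A nonzero algebraic number that is not a root of unity has absolute value greater than $1$ at some place of its number field (Kronecker).

## 3 Main Results

We state five lemmas before the theorems. The first supplies all the controllers.

Fix a period $T>d$ and gains $F_0,\dots,F_{T-1}$ with $F_t=0$ for $t<d$. Set $u(k)=0$ for $0\le k<T-d$, and

$$u(jT+t-d)=F_t\,x(jT),\qquad j\ge1,\quad 0\le t<T. \tag{2}$$

This controller is admissible. It gives $x(jT+T)=M_jx(jT)$, where $M_j$ is a fixed function of $\theta(jT),\dots,\theta(jT+T-1)$.

**Lemma 1.** Fix a common block upper triangular form of the $A_i$, not necessarily with irreducible blocks, and a constant $C_0\ge1$. There are $T_0$ and $c$ with the following property. Suppose that $T\ge T_0$, that $M_j$ is always block upper triangular, and that each diagonal block of $M_j$ is of one of two types:

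- (α) it is identically zero, or it is the uncontrolled product of a block with negative exponent;
- (β) its norm is at most $e^{C_0T}$, and it vanishes with conditional probability at least $q>0$ given $\mathcal G_{jT-1}$.

Then $\kappa_d\ge cq/T$. If only type (α) occurs, then $\kappa_d\ge c$.

*Proof.* See Appendix A.

The next two lemmas concern uncontrolled products.

**Lemma 2.** Let the $A_i$ act invertibly on a space $V$ in which every minimal subspace has positive exponent. Then there is $\gamma_*>0$ such that, for all $i$, $t$ and $v\ne0$,

$$\mathrm P_i\big(|\Phi_tv|\le e^{\gamma_*t}|v|\big)\le Ce^{-ct}.$$

**Lemma 3.** Let the $A_i$ act on $V=\mathbb R^N$ by invertible matrices with algebraic entries, and suppose that no minimal subspace is virtually abelian. Then for all $i$, $\ell\ge1$, $v\ne0$ and $y$,

$$\mathrm P_i\big(|\Phi_\ell v-y|\le e^{-C\ell}|v|\big)\le Ce^{-c\ell}.$$

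*Proofs.* See Appendix B.

Such estimates restrict every delayed controller.

**Lemma 4.** Let $d\ge2$ and $T=\lfloor d/2\rfloor$, and let $V\neq0$ be a quotient on which the $A_i$ are invertible. Suppose that $K>0$ and $q<1$ satisfy

$$\mathrm P_i\big(|\Phi_Tv-y|\le K|v|\ \big|\ \theta(T)=j\big)\le q \tag{3}$$

for all $i,j$ and all $v,y\in V$ with $v\ne0$. If $0<p\le1$ and

$$\mu:=(K/2)^p\max\{1-8\sqrt q,\ (1-q)/2\}>1,$$

then $\kappa_d\le p/2$.

*Proof.* See Appendix C.

The square root in Lemma 4 is too wasteful for a sharp polynomial rate. The next lemma avoids it in one complex dimension. For $a=(a_1,\dots,a_L)$ with nonzero complex entries, let $r(a)$ be the rank of the multiplicative group generated by the ratios $a_i/a_j$, and put $\gamma(a)=\sum_i\pi_i\log|a_i|$.

**Lemma 5.** Let the $a_i$ be nonzero algebraic numbers with $r=r(a)\ge1$. Number them so that $a_1/a_2,\dots,a_1/a_{r+1}$ are multiplicatively independent. For $0\le k<\ell$ let

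$$f_{k,i}(z)=\omega_ka_iz+b_{k,i},\qquad \omega_k\in\{a_1,\dots,a_L\},\quad b_{k,i}\in\mathbb C,$$

and let $\bar z_k$ solve $f_{k,1}(z)=f_{k,2}(z)$. Let $z_{k+1}=f_{k,\xi_k}(z_k)$, where $z_0$ is deterministic and the $\xi_k$ are independent with $\mathrm P(\xi_k=i)\ge\lambda^2$ for all $i$. Then for all $y\in\mathbb C$ and $s>0$,

$$\mathrm P\Big(|z_\ell-y|\le e^{-C\ell}s,\ \ \#\{k<\ell:|z_k-\bar z_k|\ge s\}\ge \ell/2\Big)\le C\ell^{-r/2},$$

where $C$ depends only on $a$ and $\lambda$.

*Proof.* See Appendix D.

We now answer Problem 1. Let $\mathcal R$ be the smallest invariant subspace containing the ranges of all $B_i$.

**Theorem 1.** Under Assumption 1 the following are equivalent.

1. For some delay and all initial data, some input process, even a noncausal one, gives $\mathcal J<\infty$ almost surely.
2. Either $\mathcal R=\mathbb R^n$, or $\mathbb R^n/\mathcal R$ has negative exponent.
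3. There is $C$ such that $\kappa_d\ge e^{-Cd}$ for every $d\ge1$.

*Proof.* See Appendix E.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $d$ be sufficiently large. For arbitrary $B_i$:

- (a) if some irreducible block with $\gamma_\nu>0$ is not constant, then $\kappa_d\le C/d$;
- (b) if some irreducible block with $\gamma_\nu>0$ is not virtually abelian, then $\kappa_d\le e^{-cd}$.

For a fully actuated system:

- (c) if every irreducible block with $\gamma_\nu\ge0$ is constant, then $\kappa_d\ge c$;
- (d) if every irreducible block with $\gamma_\nu\ge0$ is virtually abelian, then $\kappa_d\ge d^{-C}$.

*Proof.* See Appendix F.

Theorems 1 and 2 combine to give the following classification.

**Corollary 1.** Under Assumptions 1 and 2, let (1) be fully actuated with no $\gamma_\nu$ equal to zero. Then exactly one row of the table applies.

| Irreducible blocks with $\gamma_\nu>0$ | Tail index for large $d$ |
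|---|---|
| all constant | $\kappa_d\ge c$ |
| all virtually abelian, not all constant | $d^{-C}\le\kappa_d\le C/d$ |
| not all virtually abelian | $e^{-Cd}\le\kappa_d\le e^{-cd}$ |

If the $A_i$ commute, a *joint eigenvalue* is a tuple $a$ such that $\zeta A_i=a_i\zeta$ for all $i$ and some nonzero complex row vector $\zeta$. It is *constant* if all $a_i$ are equal.

**Theorem 3.** Let Assumptions 1 and 2 hold and let the $A_i$ commute. Suppose that some nonconstant joint eigenvalue has $\gamma(a)>0$ and that none has $\gamma(a)=0$. Let $r$ be the largest value of $r(a)$ over the nonconstant joint eigenvalues with $\gamma(a)>0$. Then, for arbitrary $B_i$ and all large $d$, we have $\kappa_d\le Cd^{-1-r/2}$. If the system is fully actuated, or if $n=1$ and some $B_i\ne0$, then

$$\kappa_d\asymp d^{-1-r/2}.$$

*Proof.* See Appendix G.

**Remark 1.** The lower bound in Theorem 3 uses one nonzero input every $d+1$ steps. Using the other $d$ inputs, in any causal way, improves the tail index by at most a constant factor.

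**Remark 2.** Theorem 3 fails without algebraicity. Take $n=1$, $L=3$, $B_i=1$ and $a\in(2,3)^3$. The triples of rank one are dense. The lower bound in Appendix G does not use algebraicity. For each such triple and all large $d$ it gives a number $\hat a$ with

$$\max_i\mathrm E_i|\Phi_{d+1}-\hat a|^p<1,\qquad p=2d^{-1.6}.$$

This inequality is open in $a$ and implies $\kappa_d\ge d^{-1.6}$. The triples of rank two form a residual set. By Baire's theorem, some of them satisfy $\kappa_d\ge d^{-1.6}$ for infinitely many $d$.

## 4 Numerical Examples

**Example 1.** Let $n=1$, $L=3$ and $B_i=1$, with any positive transition matrix. Theorem 3 gives the following rates.

| $(a_1,a_2,a_3)$ | Group of ratios | $r$ | Order of $\kappa_d$ |
|---|---|---|---|
| $(2,-2,2)$ | $\{\pm1\}$ | 0 | $d^{-1}$ |
| $(2,4,8)$ | generated by $2$ | 1 | $d^{-3/2}$ |
| $(2,4,9)$ | generated by $2$ and $9$ | 2 | $d^{-2}$ |

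**Example 2.** Take the example of [1] with both state matrices doubled:

$$A_1=\begin{bmatrix}4&2.2\\-3.4&-1.6\end{bmatrix},\quad A_2=\begin{bmatrix}1.6&0\\0&1.2\end{bmatrix},\quad B_1=\begin{bmatrix}1\\1\end{bmatrix},\quad B_2=\begin{bmatrix}2\\1\end{bmatrix}.$$

The matrices have no common eigenvector, so the pair is irreducible and $\mathcal R=\mathbb R^2$. The determinants are $1.08$ and $1.92$, so the exponent is positive. The eigenvalues of $A_1$ are $1.8$ and $0.6$. Hence, for $m\ge1$, each $A_i^m$ has the same two eigenlines as $A_i$, and $A_1^m$ does not commute with $A_2^m$. The pair is therefore not virtually abelian. Theorems 1 and 2(b) give $e^{-Cd}\le\kappa_d\le e^{-cd}$ for large $d$.

## 5 Conclusion

Under Assumption 1, input delay does not affect whether some moment of the cost can be made finite, but it can force the order of that moment to zero. For fully actuated systems satisfying Assumption 2 and having no zero exponent, the groups generated by the unstable blocks decide between no decay, polynomial decay and exponential decay. For commuting matrices a multiplicative rank fixes the power. We have not determined the exact power for noncommuting matrices, the rate for underactuated systems whose unstable blocks are virtually abelian, or the effect of zero exponents.

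## Appendix A. Proof of Lemma 1

Consider a block with negative exponent. By Fatou's lemma there is $t$ with $\mathrm E_i\log\|\Phi_t^{(\nu)}\|<0$ for all $i$. Hence $\max_i\mathrm E_i\|\Phi_t^{(\nu)}\|^{p_0}<1$ for all small $p_0>0$. By submultiplicativity and the Markov property, we can fix $p_0\le1$ and $T_0$ such that $\mathrm E_i\|\Phi_T^{(\nu)}\|^{p_0}\le1/2$ for all $i$, all $T\ge T_0$ and all such blocks.

Put $p=\min\{p_0,\ q/(2C_0T)\}$, or $p=p_0$ if type (β) does not occur. Given $\mathcal G_{jT-1}$, the norm of a block of type (α) has $p$-th moment at most $2^{-p/p_0}$, by Jensen's inequality. For type (β) this moment is at most $(1-q)e^{q/2}<1$.

Since $|\cdot|^p$ is subadditive, the vector $m_j=(\mathrm E|x^{(\nu)}(jT)|^p)_\nu$ satisfies $m_{j+1}\le Hm_j$ entrywise. Here $H$ is a fixed nonnegative triangular matrix with diagonal entries less than $1$. Thus $\sum_j\mathrm E|x(jT)|^p<\infty$. The cost of period $j\ge1$ is at most a fixed multiple of $|x(jT)|^2$, so $\mathrm E\,\mathcal J^{p/2}<\infty$. ∎

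## Appendix B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The products between successive visits of $\theta$ to mode $1$ are i.i.d. and satisfy the integrability condition of (F2). Their values include $A_1$ and $A_1A_i$ for $i\ne1$, so they have the same invariant subspaces as the $A_i$. The last nonzero subspace $V_h$ in (F2) contains a minimal subspace, whose exponent is $\pi_1\beta_h$. Therefore $\beta_h>0$. For every $v\ne0$ it follows that $\liminf t^{-1}\log|\Phi_tv|\ge\pi_1\beta_h$ almost surely.

By Fatou's lemma, for each $i$ and each unit vector $v$ there is $t$ with $\mathrm E_i\log|\Phi_tv|>0$. By compactness of the sphere, we can choose $1\le t(i,v)\le t_0$ so that these expectations have a common positive lower bound. The logarithms involved are uniformly bounded. Hence there are $s>0$ and $\rho<1$ with $\mathrm E_i|\Phi_{t(i,v)}v|^{-s}\le\rho$.

Let $\phi_t=\sup_{i,|v|=1}\mathrm E_i|\Phi_tv|^{-s}$. The Markov property gives $\phi_t\le\rho\max_{1\le t'\le t_0}\phi_{t-t'}$ for $t\ge t_0$. Thus $\phi_t$ decays exponentially, and Markov's inequality finishes the proof. ∎

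*Proof of Lemma 3.* Let $\mathbb K\subset\mathbb R$ be a number field containing the entries. Put $X=\mathbb K^N\setminus\{0\}$, and let $G$ be the group generated by the $A_i$.

*Step 1: a spectral gap.* If $G$ acted as a virtually abelian group on a nonzero invariant $\mathbb Q$-subspace of $\mathbb K^N$, it would do so on the real span of that subspace, and hence on a minimal subspace. By (F3), $X$ therefore has no $G$-invariant mean.

Let $\Gamma_m$ be generated by the matrices $A_w^{-1}A_{w'}$ with $|w|=|w'|=m$. Both $\Gamma_m$ and $A_1^{-1}\Gamma_mA_1$ lie in $\Gamma_{m+1}$. The groups $A_1^m\Gamma_{2m}A_1^{-m}$ thus increase to a group $\Gamma$ that is normalized by $A_1$ and contains every $A_1^{-1}A_i$.

If each $\Gamma_m$ had an invariant mean on $X$, then so would $\Gamma$, by weak-* compactness. The Markov–Kakutani theorem, applied to $A_1$ on the set of $\Gamma$-invariant means, would then give a $G$-invariant mean. So some $\Gamma_m$ has no invariant mean. Write $U_w$ for the unitary operator induced by $A_w$ on $\ell^2(X)$. For this $m$ there is $\epsilon>0$ with

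$$\max_{|w|=|w'|=m}\|U_wf-U_{w'}f\|\ge\epsilon\|f\|\qquad\text{for all } f\in\ell^2(X).$$

*Step 2: exact coincidences.* For probability weights $p_w\ge\lambda^{m+1}$ on the words of length $m$,

$$\Big\|\sum_wp_wU_wf\Big\|^2=\|f\|^2-\frac12\sum_{w,w'}p_wp_{w'}\|U_wf-U_{w'}f\|^2\le(1-\lambda^{2m+2}\epsilon^2)\|f\|^2.$$

Condition on the modes at the multiples of $m+1$. The words between them become independent and have such weights. Applying the resulting product of operators to a point mass gives

$$\mathrm P_i(\Phi_\ell v_*=y_*)\le Ce^{-c\ell}\qquad\text{for all } v_*,y_*\in X. \tag{4}$$

*Step 3: approximate coincidences.* Let $\mathcal W$ be the set of words of length $\ell$ with $|A_wv-y|\le\delta|v|$. We may assume that it contains a word $w_0$. Suppose that the matrices $A_w-A_{w_0}$, $w\in\mathcal W$, have no common nonzero kernel vector. Then some $N$ of their rows form an invertible matrix $D$, and $|Dv|\le2\sqrt N\delta|v|$. By (F4) and Cramer's rule, $\|D^{-1}\|\le e^{C\ell}$. This is impossible if $\delta=e^{-C'\ell}$ with $C'$ large.

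For this $\delta$ there is therefore a common kernel vector $v_*$, which can be taken in $X$. All $w\in\mathcal W$ give the same value $A_wv_*$, so (4) bounds the probability of $\mathcal W$. ∎

## Appendix C. Proof of Lemma 4

For a random vector $X$ with finitely many values, define

$$S(X;s)=\min_y\mathrm P(|X-y|>s),\qquad D(X)=\int_0^\infty S(X;s)\,ps^{p-1}\,ds.$$

Then $D(X)\le\mathrm E|X|^p$, and $D(X)>0$ unless $X$ is constant.

*Step 1: one random map.* Let $g$ be a random affine map with finitely many values, independent of $X$. Suppose that its linear part $\Phi$ satisfies $\mathrm P(|\Phi v-y|\le K|v|)\le q$ for all $v\neq0$ and $y$. We claim that

$$\sum_x\mathrm P(X=x)\,D(g(x))\ge\mu D(X). \tag{5}$$

Fix $s>0$. Let $y(x)$ attain the minimum in $S(g(x);Ks)$, and let $E_x$ be the event $|g(x)-y(x)|\le Ks$. Put

$$b=\mathrm P(E_X),\qquad \sigma=S(X;s),\qquad\sigma'=S(X;2s)\le\sigma.$$

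If $|x-x'|>2s$, then on $E_x\cap E_{x'}$ the vector $\Phi(x-x')$ lies within $K|x-x'|$ of $y(x)-y(x')$. Hence $\mathrm P(E_x\cap E_{x'})\le q$.

Let $X'$ be a copy of $X$ independent of $(X,g)$. We have $\mathrm P(|X-X'|>2s)\le2\sigma$ and $\mathrm P(|X-X'|>2s\mid X,g)\ge\sigma'$. Apply Jensen's inequality to $\mathrm P(E_X\mid g)$, and split according to whether $|X-X'|>2s$. This gives

$$b^2\le\mathrm P(E_X\cap E_{X'})\le q\min\{1,2\sigma\}+b(1-\sigma').$$

Put $\Delta=b-(1-\sigma')\le b$, and suppose that $\Delta>0$. If $\sigma\le1/2$, then $b\ge1/2$, so $\Delta\le4q\sigma$. If $\sigma>1/2$, then $\Delta^2\le q$, so $\Delta\le2\sqrt q\,\sigma$. In all cases,

$$1-b\ge\sigma'-4\sqrt q\,\sigma .$$

We also have $2(1-b)\ge\mathrm P(E_X^c\cup E_{X'}^c)\ge(1-q)\sigma'$.

Integrate these two bounds against $ps^{p-1}ds$. The integral of $1-b$ is $K^{-p}$ times the left side of (5). The integrals of $\sigma$ and $\sigma'$ are $D(X)$ and $2^{-p}D(X)$. Since $2^p\le2$, (5) follows.

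*Step 2: iteration.* Take zero initial inputs, an initial state that is nonzero in $V$, and any admissible controller. Let $X_j$ be the image of $x(jT+1)$ in $V$. Then $X_{j+1}=g_{j+1}(X_j)$. The affine map $g_{j+1}$ is determined by $\theta(jT+1),\dots,\theta(jT+T)$ and by inputs of index at most $jT+T-d\le(j-1)T$.

Let $\mathcal H_j$ be generated by $\mathcal G_{jT}$ and all of $\theta(T),\theta(2T),\dots$. Given $\mathcal H_{j-1}$, the vector $X_j$ depends only on the modes strictly between times $(j-1)T$ and $jT$. The map $g_{j+1}$ depends only on those strictly between $jT$ and $(j+1)T$. These two sets of modes are conditionally independent, and (3) applies to the linear part of $g_{j+1}$.

For $j\ge1$ let $D_j$ be the value of $D$ for the law of $X_j$ given $\mathcal H_{j-1}$. By (5), $\mathrm E[D_{j+1}\mid\mathcal H_{j-1}]\ge\mu D_j$. Also $X_1=\Phi_TX_0$ with $X_0\ne0$, so $D_1>0$ by (3). Therefore

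$$\mathrm E|X_j|^p\ge\mu^{j-1}\,\mathrm E D_1\to\infty .$$

Since $\mathcal J\ge c|X_j|^2$, we obtain $\mathrm E\,\mathcal J^{p/2}=\infty$. ∎

## Appendix D. Proof of Lemma 5

By scaling we take $s=1$, and we may assume that $\ell$ is large. Put $\alpha_i=a_1/a_i$. Let $M\ge2$ bound all the numbers $|a_ia_j|^{\pm1}$ and $|\alpha_i|^{\pm1}$. In Steps 1 and 2 we fix $k$ and write

$$h_i=f_{k,i}^{-1}\circ f_{k,1},\qquad \Delta(z)=\max_i|h_i(z)-\bar z_k|.$$

The map $h_i$ has slope $\alpha_i$. Also $h_1$ is the identity and $h_2$ fixes $\bar z_k$.

*Step 1: separated orbits.* We claim that for each integer $\varrho\ge1$ there are at most $L+1$ families of words in the $h_i^{\pm1}$ with the following properties. Each family consists of $\varrho^r$ words of length at most $C\varrho$. For every $z$, one of the families maps $z$ to points at mutual distances at least $e^{-C\varrho}\Delta(z)$.

Move the origin to $\bar z_k$. Then $h_i(z)=\alpha_iz+\beta_i$ with $\beta_2=0$. Put $\beta=\max_i|\beta_i|$, so that $\Delta(z)\le M|z|+\beta$.

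The first family consists of the words $h_2^{n_2}\cdots h_{r+1}^{n_{r+1}}$ with $0\le n_i<\varrho$. Their slopes are distinct. For a suitable $C_1$, the slopes differ by at least $e^{-C_1\varrho}$ by (F4), and the constant terms have modulus at most $e^{C_1\varrho}\beta$. If $4\beta\le e^{-2C_1\varrho}|z|$, the images of $z$ are at least $e^{-C_1\varrho}|z|/2$ apart, while $\Delta(z)\le2M|z|$. This proves the claim for such $z$.

For all other $z$ we have $\beta\ge e^{-C\varrho}\Delta(z)$. Choose $i$ with $|\beta_i|=\beta$. The commutator $\tau=h_2h_ih_2^{-1}h_i^{-1}$ is the translation by $(\alpha_2-1)\beta_i$. By (F4) there is a fixed $m$ such that $\alpha_2^m$ has absolute value at least $2$ at some place. The $2^{r\varrho}$ sums

$$\sum_{0\le j<r\varrho}\varepsilon_j\alpha_2^{mj},\qquad\varepsilon_j\in\{0,1\},$$

are then distinct, and by (F4) they are at least $e^{-C\varrho}$ apart. The word $\tau^{\varepsilon_0}h_2^m\tau^{\varepsilon_1}h_2^m\cdots\tau^{\varepsilon_{r\varrho-1}}h_2^m$ sends $z$ to

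$$\alpha_2^{mr\varrho}z+(\alpha_2-1)\beta_i\sum_j\varepsilon_j\alpha_2^{mj}.$$

Any fixed $\varrho^r$ of these words form the required family.

*Step 2: a bound on matchings.* Let $\delta>0$, and let $Y=(y_1,\dots,y_N)$ be a list of points with $1\le N\le\ell^{r/2}$. Put $y_j^i=f_{k,i}^{-1}(y_j)=h_i(y_j^1)$ and $Y^i=(y_j^i)_j$. Set $H=e^{C_2\sqrt\ell}$, with $C_2$ a large constant. Call the index $j$ *central* if $\Delta(y_j^1)\le H\delta$.

For each $i$, form a bipartite graph on two copies of $\{1,\dots,N\}$ by joining $j$ to $j'$ when $|y_j^i-y_{j'}^1|\le2M\delta$. Let $N-t_i$ be the size of a maximum matching, and put $t=\max_it_i$. Note that $t_1=0$. We claim that

$$t\ge cN^{1-1/r}\quad\text{if at most } N/2 \text{ indices are central.} \tag{6}$$

Take $\varrho=\lceil(2N)^{1/r}\rceil\le3\sqrt\ell$. A maximum matching defines a partial injection $\sigma_i$ of $\{1,\dots,N\}$. For a word $W$ from Step 1, let $\sigma_W$ be the corresponding composition of the $\sigma_i^{\pm1}$. By injectivity, it is undefined at no more than $C\varrho t$ indices. Where it is defined,

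$$|W(y_j^1)-y^1_{\sigma_W(j)}|\le e^{C\varrho}\delta .$$

Suppose that $j$ is not central, and use the family that Step 1 assigns to $y_j^1$. Its images of $y_j^1$ are at least $e^{-C\varrho}H\delta$ apart. This exceeds $2e^{C\varrho}\delta$ when $C_2$ is large. Hence the defined values $\sigma_W(j)$ are distinct. There are at most $N\le\varrho^r/2$ of them, so at least $\varrho^r/2$ words of the family are undefined at $j$. Counting the undefined pairs $(W,j)$ gives

$$\frac N2\cdot\frac{\varrho^r}2\le(L+1)\varrho^r\cdot C\varrho t,$$

which proves (6).

*Step 3: a backward process.* Let $\chi_k=\#\{j<k:|z_j-\bar z_j|\ge1\}$. For a *state* $(k,Y,\delta,\chi)$ define

$$F(k,Y,\delta,\chi)=\mathrm P\big(\operatorname{dist}(z_k,Y)\le\delta,\ \chi_k\ge\chi\big).$$

We must bound $F$ at the initial state $(\ell,(y),e^{-C_3\ell},\ell/2)$, where $C_3=1+\log(3M)$.

Consider a state $(k+1,Y,\delta,\chi)$, and use the notation of Step 2. Let $S_i$ be the union of the closed discs of radius $M\delta$ centered on $Y^i$. Since $\xi_k$ is independent of $(z_k,\chi_{k+1})$,

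$$F(k+1,Y,\delta,\chi)\le\sum_i\mathrm P(\xi_k=i)\,\mathrm P(z_k\in S_i,\ \chi_{k+1}\ge\chi). \tag{7}$$

Let $N_0$ be the number of central indices, and assume for now that $(H+M)\delta<1$. We define an auxiliary random move under which $F$ does not decrease in mean. There are three cases.

*Merging move: $N_0>N/2$ and $N_0\ge2$.* All central points $y_j$ lie within $MH\delta$ of $f_{k,1}(\bar z_k)$. Delete all but one of them, replace $\delta$ by $3MH\delta$, and leave the time and $\chi$ unchanged. Then $F$ does not decrease. The new list has $N-N_0+1\le3N/4$ points.

*Idle move: $N=N_0=1$.* With probability $\mathrm P(\xi_k=i)$, move to $(k,Y^i,3M\delta,\chi)$. If $z_k\in S_i$, then $|z_k-\bar z_k|\le(H+M)\delta<1$, so $\chi_{k+1}=\chi_k$. By (7), $F$ does not decrease in mean.

*Active move: $N_0\le N/2$.* Choose $i$ with $t_i=t$. By (6), $t>0$, so $i\ne1$. The union $S_1\cup S_i$ is covered by discs of radius $3M\delta$ centered on a list $Y^+$ of $N+t$ points, namely $Y^1$ and the unmatched points of $Y^i$.

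By König's theorem, the bipartite graph has a vertex cover of size $N-t$. Every point of $S_1\cap S_i$ lies in two discs joined by an edge. So $S_1\cap S_i$ is covered by discs of radius $M\delta$ centered on a list $Y^-$ of $N-t$ points.

Move to $(k,\tilde Y,3M\delta,\chi-1)$, where

- $\tilde Y=Y^+$ or $\tilde Y=Y^-$, with probability $\lambda^2$ each;
- $\tilde Y=Y^{i'}$ with probability $\mathrm P(\xi_k=i')-\lambda^2\mathbf 1_{\{i'\in\{1,i\}\}}$, for each mode $i'$.

We have $\mathbf 1_{S_1}+\mathbf 1_{S_i}=\mathbf 1_{S_1\cup S_i}+\mathbf 1_{S_1\cap S_i}$ and $\chi_k\ge\chi_{k+1}-1$. By (7), $F$ again does not decrease in mean.

Let $J$ count the merging moves and $\mathcal A$ the active moves. Put $J_0=\lceil\log_{4/3}\ell^{r/2}\rceil$. Stop the process as soon as

$$N=0,\quad\text{or}\quad N>\ell^{r/2},\quad\text{or}\quad J=J_0,\quad\text{or}\quad\mathcal A\ge\ell/2,\quad\text{or the time equals }0 .$$

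This happens within $\ell+J_0$ moves. Throughout,

$$\delta\le e^{-C_3\ell}(3M)^\ell(3MH)^{J_0}=e^{-\ell+O(\sqrt\ell\log\ell)},$$

which justifies the assumption $(H+M)\delta<1$.

At the end, $F=0$ if $N=0$. Also $F=0$ if the time is $0$ and $\mathcal A<\ell/2$, since then $\chi>0=\chi_0$. In the remaining cases, either $N(4/3)^J\ge\ell^{r/2}$ or $\mathcal A\ge\ell/2$. The process $N(4/3)^J$ is a nonnegative supermartingale started at $1$. Since $F\le1$ is a submartingale, we obtain

$$F(\text{initial state})\le\ell^{-r/2}+\mathrm P(\mathcal A\ge\ell/2). \tag{8}$$

*Step 4: the number of active moves.* For $j\ge0$ with $2^j\le\ell^{r/2}$, let $\mathcal A_j$ count the active moves made from states with $2^j\le N<2^{j+1}$. Since $N$ is a nonnegative supermartingale, $\mathrm P(\mathcal A_j>0)\le2^{-j}$.

The function $\psi(N)=1-e^{-N/2^j}$ is increasing and concave, with values in $[0,1]$. No move increases it in mean. By (6), each move counted by $\mathcal A_j$ decreases it in mean by

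$$\lambda^2e^{-N/2^j}\big(2\cosh(t/2^j)-2\big)\ge c\,2^{-2j/r}.$$

So, from any stage on, the conditional expected number of such moves is at most $C2^{2j/r}$. By Markov's inequality, each further batch of $\lceil2C2^{2j/r}\rceil$ of them is completed with conditional probability at most $1/2$. Hence

$$\mathrm E\,\mathcal A_j^r\le 2^{-j}\cdot C2^{2j}=C2^j .$$

Minkowski's inequality gives $(\mathrm E\,\mathcal A^r)^{1/r}\le C\sum_j2^{j/r}\le C\sqrt\ell$. Therefore $\mathrm P(\mathcal A\ge\ell/2)\le C\ell^{-r/2}$, and (8) proves the lemma. ∎

## Appendix E. Proof of Theorem 1

Statement 3 clearly implies statement 1. Under statement 1 the state tends to zero almost surely. Its image in $\mathbb R^n/\mathcal R$ does not depend on the input. So the products on this quotient tend to zero almost surely, and (F1) gives statement 2.

Assume statement 2. For a word $w$, let $\mathcal R_w$ be the space of states reachable from $0$ along $w$. Then $\mathcal R=\sum_w\mathcal R_w$. Let $\mathcal N_w$ be the space of states that can be steered to $0$ along $w$.

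We use a maximal dimension argument of the kind familiar from switched systems [15]. Choose $w$ with $\dim\mathcal N_w$ maximal. For any word $w'$, the space $\mathcal N_{w'w}$ is the preimage of $\mathcal N_w+\mathcal R_{w'}$ under $A_{w'}$. Taking a preimage under a square matrix does not lower dimension. Maximality therefore gives $\mathcal R_{w'}\subset\mathcal N_w$, and so $\mathcal R\subset\mathcal N_w$.

Split the state as $x^{(1)}+x^{(2)}$, with $x^{(1)}\in\mathcal R$ and $x^{(2)}$ in a fixed complement. Take $T=\max\{T_0,\ d+|w|+1\}$. In (2), use only the last $|w|$ inputs of each period. Choose them, by a fixed linear map, to steer $A_1^{T-|w|}x^{(1)}(jT)$ to zero along $w$.

All inputs act within $\mathcal R$. So $M_j$ preserves $\mathcal R$, and its block on the quotient has type (α). Its block on $\mathcal R$ has norm at most $e^{CT}$ and vanishes when the modes spell $1^{T-|w|}w$. Lemma 1 with $q=\lambda^T$ gives statement 3. ∎

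## Appendix F. Proof of Theorem 2

*Reduction for (a) and (b).* Call an irreducible block *bad* if it has positive exponent and is nonconstant in case (a), or not virtually abelian in case (b).

The real algebraic numbers form a real closed field. By Tarski's transfer principle, a family of matrices that is irreducible over this field is irreducible over $\mathbb R$. Hence the irreducible blocks can be written with algebraic entries. An embedding of such a block into a quotient with algebraic matrices is a nonzero solution of linear equations with algebraic coefficients. If one exists, an algebraic one exists.

We may therefore factor out minimal subspaces that are not bad, one at a time, while keeping algebraic entries. By the Jordan–Hölder theorem we end with a quotient $V\ne0$ in which every minimal subspace is bad. Lemma 2 applies to $V$. Let $T=\lfloor d/2\rfloor$. Conditioning on $\theta(T)$ increases probabilities by a factor of at most $1/\lambda$.

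*(a).* Let $Z_m$ be the space of $v\in V$ for which $A_wv$ is the same for all words of length $m$. We have $Z_{m+1}\subset Z_m$ and $A_iZ_{m+1}\subset Z_m$. So $\bigcap_mZ_m$ is invariant, and all $A_i$ agree on it. It must be zero, and hence $Z_m=0$ for some $m$.

By compactness and invertibility, there is $\epsilon>0$ such that for all $j$ and $v'\ne0$, two of the points $A_jA_wv'$ with $|w|=m$ are more than $2\epsilon|v'|$ apart. For any $y$, one of them is more than $\epsilon|v'|$ from $y$.

Apply this to $v'=\Phi_{T-m-1}v$. Given $\mathcal G_{T-m-1}$ and $\theta(T)$, each intervening word has probability at least $\lambda^{m+1}$. By Lemma 2, condition (3) holds for large $T$ with

$$q=1-\lambda^{m+1}/2,\qquad K=\epsilon e^{\gamma_*(T-m-1)} .$$

Lemma 4 applies with $p=C/T$ for a large constant $C$.

*(b).* Let $\ell=\lfloor\eta T\rfloor$. Apply Lemma 2 to the first $T-\ell$ factors of $\Phi_T$ and Lemma 3 to the last $\ell$. This gives (3) with $K=e^{\gamma_*(T-\ell)-C\ell}$ and $q=Ce^{-cT}$. For small fixed $\eta>0$ and large $T$, we have $K\ge2e$ and $p:=16\sqrt q\le1$. Then $\mu\ge e^p(1-p/2)>1$, and Lemma 4 gives $\kappa_d\le8\sqrt q$.

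*(c) and (d).* Take $T=\max\{T_0,d+1\}$. If $\gamma_\nu<0$, put $\hat A^{(\nu)}=0$. Otherwise let $\hat A^{(\nu)}$ be a most likely value of $\Phi_T^{(\nu)}$ for the stationary chain, and let $q_\nu$ be its probability. In (2), choose

$$BF_{T-1}=-\operatorname{diag}(\hat A^{(\nu)}),\qquad F_t=0\quad(t<T-1). \tag{9}$$

Then $M_j$ is block upper triangular. Its blocks with $\gamma_\nu<0$ have type (α). Each other block has norm at most $e^{CT}$ and vanishes with conditional probability at least $\lambda q_\nu$. If such a block is constant, it vanishes identically, and Lemma 1 gives (c).

A finitely generated virtually abelian group has polynomial growth. So in case (d) each product $\Phi_T^{(\nu)}$ with $\gamma_\nu\ge0$ takes at most $CT^C$ values, and $q_\nu\ge cT^{-C}$. Lemma 1 gives (d). ∎

## Appendix G. Proof of Theorem 3

For commuting matrices, the irreducible blocks are the multiplications by the joint eigenvalues on $\mathbb R$ or $\mathbb C$, and their exponents are the numbers $\gamma(a)$.

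*Lower bound.* The product $a_{\theta(1)}\cdots a_{\theta(T)}/a_1^T$ lies in the group of ratios, which is the product of $\mathbb Z^{r(a)}$ and a finite group. Its $\mathbb Z^{r(a)}$-component is a sum of $T$ bounded functions of a geometrically mixing chain, so it has variance $O(T)$. By Chebyshev's inequality, a set of at most $CT^{r(a)/2}$ values carries half of the probability. Hence some value has probability at least $cT^{-r(a)/2}$. In the fully actuated case, controller (9) and Lemma 1 give $\kappa_d\ge cd^{-1-r/2}$.

If $n=1$ and $B_i\ne0$, let $\hat a$ be a most likely product of $T-1$ factors. Choose $B_iF_{T-1}=-a_i\hat a$ and set the other gains to zero. Then $M_j=0$ whenever the first $T-1$ factors have product $\hat a$ and the last mode is $i$. This has conditional probability at least $cT^{-r/2}$, and Lemma 1 applies again.

*Upper bound.* For $r=0$ this is Theorem 2(a). Let $r\ge1$. Take a joint eigenvalue $a$ with $\gamma(a)>0$ and $r(a)=r$, with row vector $\zeta$, and number the modes as in Lemma 5. For any admissible controller put

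$$z(k)=\zeta x(k),\qquad \bar z(k)=\frac{\zeta(B_2-B_1)u(k-d)}{a_1-a_2}.$$

Then $z(k+1)=a_{\theta(k)}z(k)+\zeta B_{\theta(k)}u(k-d)$.

Let $\gamma_*$ be given by Lemma 2 for multiplication by the $a_i$ on $\mathbb C$. Put $T=\lfloor d/2\rfloor$ and $\ell=\lfloor\eta T\rfloor$, where $0<\eta\le1/8$ is a small constant. For $j\ge0$ define

$$I_j=\{jT+1,\,jT+3,\dots,\,jT+2\ell-1\},\qquad s_j=e^{\gamma_*jT/4}.$$

Let $E_j$ be the event that $|z(k)-\bar z(k)|\ge s_j$ for at least $\ell/2$ of the times $k\in I_j$. Then $E_j\in\mathcal G_{(j+1)T}$. Take zero initial inputs and $|\zeta x(0)|$ so large that $\mathrm P(E_0)=1$.

We claim that, for large $d$,

$$\mathrm P(E_j\setminus E_{j+1}\mid\mathcal G_{jT})\le q:=Cd^{-r/2}. \tag{10}$$

Fix $k\in I_{j+1}$. Since $k\le jT+d$, all inputs acting up to and including time $k$ are $\mathcal G_{jT}$-measurable. Let $\mathcal F$ be generated by all modes at times outside $I_j$. Given $\mathcal F$, the modes at the times in $I_j$ are independent, and each takes every value with probability at least $\lambda^2$. Thus the sequence $z_t=z(jT+2t+1)$, $0\le t\le\ell$, conditionally satisfies the hypotheses of Lemma 5, with $\bar z_t=\bar z(jT+2t+1)$. Moreover,

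$$z(k)-\bar z(k)=\Pi\,(z_\ell-y),\qquad \Pi=a_{\theta(k-1)}\cdots a_{\theta(jT+2\ell+1)},$$

where $\Pi$ and $y$ are $\mathcal F$-measurable.

The product $\Pi$ has at least $T-2\ell\ge T/2$ factors. By Lemma 2, $|\Pi|\ge e^{\gamma_*T/2}$ outside an event of conditional probability at most $Ce^{-cT}$ given $\mathcal G_{jT}$. When this bound holds, $|z(k)-\bar z(k)|<s_{j+1}$ implies

$$|z_\ell-y|\le e^{-\gamma_*T/4}s_j\le e^{-C\ell}s_j,$$

provided $\eta$ is small enough. Lemma 5 with $s=s_j$ now gives

$$\mathrm P\big(E_j,\ |z(k)-\bar z(k)|<s_{j+1}\ \big|\ \mathcal G_{jT}\big)\le Cd^{-r/2}.$$

If $E_{j+1}$ fails, more than $\ell/2$ of the $\ell$ times $k\in I_{j+1}$ satisfy $|z(k)-\bar z(k)|<s_{j+1}$. Summing over $k$ and dividing by $\ell/2$ proves (10).

Let $m_j=\mathrm P(E_0\cap\dots\cap E_j)$, with $m_{-1}=m_0=1$. The events $E_0,\dots,E_{j-1}$ belong to $\mathcal G_{jT}$, so (10) gives

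$$m_{j+1}\ge m_j-qm_{j-1}.$$

For large $d$ we have $q\le1/4$. Induction then yields $m_{j+1}\ge(1-2q)m_j$, because the previous step gives $m_{j-1}\le2m_j$.

On $E_j$ we have $\mathcal J\ge cs_j^2$, since $Q>0$ and $R>0$. Therefore, for every $j$,

$$\mathrm E\,\mathcal J^\kappa\ge c^\kappa\big[(1-2q)\,e^{\kappa\gamma_*T/2}\big]^j .$$

The left side can be finite only if $\kappa\le 8q/(\gamma_*T)$. Hence $\kappa_d\le Cd^{-1-r/2}$. ∎

## References

[1] C. Han, H. Li and H. Zhang, Optimal stabilization control for discrete-time Markov jump linear system with control input delay, arXiv:1902.06235.

[2] H. Zhang, L. Li, J. Xu and M. Fu, Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise, *IEEE Trans. Automat. Control* 60 (2015).

[3] H. Li, C. Han and H. Zhang, Stabilization for networked control systems with simultaneous input delay and Markovian packet losses, arXiv:1808.06777.

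[4] C. Tan, L. Li and H. Zhang, Stabilization of networked control systems with both network-induced delay and packet dropout, *Automatica* 59 (2015).

[5] Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback, arXiv:2402.04074.

[6] H. Jia, Y.-H. Ni and G. Wang, Stabilizing rate of stochastic linear systems with multiplicative noise, arXiv:2512.06349.

[7] Y. Fang, K. A. Loparo and X. Feng, Almost sure and δ-moment stability of jump linear systems, *Int. J. Control* 59 (1994).

[8] H. Kesten, Random difference equations and renewal theory for products of random matrices, *Acta Math.* 131 (1973).

[9] G. Ranade and A. Sahai, Control capacity, arXiv:1701.04187.

[10] O. Becker and E. Breuillard, Uniform spectral gaps, non-abelian Littlewood–Offord and anti-concentration for random walks, arXiv:2512.15364.

[11] B. Bekka and C. Francini, Spectral gap property and strong ergodicity for groups of affine transformations of solenoids, *Ergodic Theory Dynam. Systems* 40 (2020); arXiv:1802.08996.

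[12] B. Morris and Y. Peres, Evolving sets, mixing and heat kernel bounds, *Probab. Theory Related Fields* 133 (2005).

[13] T. Coulhon and L. Saloff-Coste, Isopérimétrie pour les groupes et les variétés, *Rev. Mat. Iberoamericana* 9 (1993).

[14] E. Lindenstrauss and P. P. Varjú, Spectral gap in the group of affine transformations over prime fields, arXiv:1409.3564.

[15] S. S. Ge, Z. Sun and T. H. Lee, Reachability and controllability of switched linear discrete-time systems, *IEEE Trans. Automat. Control* 46 (2001).

[16] P. Bougerol and N. Picard, Strict stationarity of generalized autoregressive processes, *Ann. Probab.* 20 (1992).

[17] H. Furstenberg and Y. Kifer, Random matrix products and measures on projective spaces, *Israel J. Math.* 46 (1983).

[18] M. Waldschmidt, *Diophantine Approximation on Linear Algebraic Groups*, Springer, 2000.
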